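\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Slits in optimal shape design]{Slits in optimal shape design for 2D heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tr\'elat, Zhang and Zuazua studied a tracking problem for the 2D heat equation, in which the control is a domain whose complement has a bounded number of components. They proved that the optimal domains accumulate, in large time, on those of the stationary problem. We ask what these domains look like. Although the cost contains no volume or perimeter term, their free boundaries turn out to be made of smooth slits. If the source is supported in the observation region, then outside that region a nondegenerate stationary optimal domain is the whole design region minus a locally finite forest of analytic arcs. For bounded nonnegative sources, we prove an almost everywhere version of this result and show that nondegeneracy is generic. A local version holds for the heat equation, and the parabolic optimal shapes converge to the stationary slits in the $C^1$ topology, outside finitely many points of each slit.
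\end{abstract}

\maketitle

\section{Introduction and main results}

This paper is about the geometry of the optimal shapes considered by Tr\'elat, Zhang and Zuazua in \cite{TZZ}. Let $\mathcal D\subset\mathbb R^2=\mathbb C$ be a bounded open set, let $\omega\subset\mathcal D$ be a nonempty connected open set, and let $N\geq1$. Following \v{S}ver\'ak \cite{Sv}, the admissible designs are the elements of
$$
\mathcal O_\omega^N=\big\{\Omega\text{ open}\;\big|\;\omega\subset\Omega\subset\mathcal D,\ \ \Omega^c=\bar{\mathcal D}\setminus\Omega\text{ has at most $N$ components}\big\}.
$$
We fix $f,y_0\in L^\infty(\mathcal D)$ and $z\in H_0^1(\mathcal D)$. The scalar product and the norm of $H^1(\omega)$ are written $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$. Functions of $H_0^1(\Omega)$ are extended by zero, and $\partial=\frac12(\partial_1-i\partial_2)$, $\bar\partial=\frac12(\partial_1+i\partial_2)$.

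\medskip
\noindent\textbf{Parabolic optimal design problem.} For $T>0$, this is the problem
$$
(P^T):\qquad\inf_{\Omega\in\mathcal O_\omega^N}J^T(\Omega),\qquad J^T(\Omega)=\frac1T\int_0^T\|y(t)-z\|_\omega^2\,dt,
$$
where $y\in L^2(0,T;H_0^1(\Omega))$ solves
\begin{equation}\label{heat}
\partial_ty-\Delta y=f\ \text{ in }\Omega\times(0,T),\qquad y(0)=y_0.
\end{equation}
The adjoint state $q\in L^2(0,T;H_0^1(\Omega))$ is defined by $q(T)=0$ and
\begin{equation}\label{adjT}
\langle-\partial_tq,v\rangle+\int_\Omega\nabla q\cdot\nabla v=(y-z,v)_\omega\qquad\forall v\in H_0^1(\Omega).
\end{equation}

\noindent\textbf{Associated elliptic optimal design problem.} Its stationary version is
$$
(P^s):\qquad\inf_{\Omega\in\mathcal O_\omega^N}J^s(\Omega),\qquad J^s(\Omega)=\|p-z\|_\omega^2,
$$
where $p\in H_0^1(\Omega)$ solves $-\Delta p=f$ in $\Omega$. Here the adjoint state $q\in H_0^1(\Omega)$ is defined by
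\begin{equation}\label{adjs}
\int_\Omega\nabla q\cdot\nabla v=(p-z,v)_\omega\qquad\forall v\in H_0^1(\Omega).
\end{equation}

\noindent\textbf{Geometry of the optimal designs.}
Both problems have minimizers (see \cite{CZ,ChZ,Sv}). By \cite{TZZ}, every limit of minimizers of $(P^T)$ as $T\to+\infty$, in the complementary Hausdorff topology, is a minimizer of $(P^s)$. These results rest on compactness, and they leave aside the following question: \emph{what does an optimal shape look like?}

One might expect no answer. Nothing in the cost penalizes a rough boundary, and every admissible set is optimal for $(P^s)$ when the target $z$ is its own state. We show that this situation is exceptional.

The shape is free to vary in the open set
$$
U=\mathcal D\setminus\bar\omega .
$$
Isolated points of $\Omega^c$ have no effect on the states, and we denote by $\Sigma$ the set of non-isolated points of $\Omega^c\cap U$. We call $x_0\in\Sigma$ a \emph{slit point} if $\Sigma$ coincides near $x_0$ with a simple arc of class $C^{1,1/2}$, so that $\Omega$ lies on both sides of it. If the arc ends at $x_0$, we call $x_0$ a \emph{tip}. We also introduce the function $H\in L^1(\mathcal D)$ given by
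$$
H=\partial p\,\partial q\quad\text{for }(P^s),\qquad\qquad H=\frac1T\int_0^T\partial y\,\partial q\,dt\quad\text{for }(P^T).
$$

\begin{theorem}\label{local}
Let $\Omega$ be a minimizer of $(P^s)$ or of $(P^T)$. Then $H$ has a representative in $C^{0,1/2}_{\rm loc}(U)$. Every $x_0\in\Sigma$ such that $H(x_0)\neq0$ is a slit point, and the unit tangent $\tau$ to $\Sigma$ at $x_0$ satisfies $\tau^2H(x_0)>0$.
\end{theorem}

For the stationary problem we can control the zeros of $H$. We say that a minimizer of $(P^s)$ is \emph{nondegenerate} if $pq\not\equiv0$ in $U$. This excludes the case of an attained target, in which $q=0$.

\begin{theorem}\label{structure}
Assume that $U$ is connected, and let $\Omega$ be a nondegenerate minimizer of $(P^s)$ with $\Sigma\neq\emptyset$.
\begin{itemize}
\item[(i)] If $f=0$ in $U$, then $H$ is holomorphic in $U$ and $H\not\equiv0$. The set $\Sigma$ is a union, locally finite in $U$, of analytic arcs along which $H\,dx^2>0$, and it contains no closed curve. It can branch only at zeros of $H$. At a zero of order $k$, the angles between the arcs are multiples of $2\pi/(k+2)$.
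\item[(ii)] If $f\geq0$ in $\mathcal D$, let $V$ be any component of $\Omega\cap U$ in which $pq\not\equiv0$. Then $\{x\in\partial V\cap\Sigma\mid H(x)=0\}$ has zero harmonic measure in $V$. The slit points form a dense open subset of the nonempty set $\partial V\cap\Sigma$.
\end{itemize}
\end{theorem}

In case (i), the optimal shape has full measure in $U$, and each of its holes contained in $U$ is a point or a finite tree. In both cases $\Omega$ is not the interior of its closure, and in particular it is not a Lipschitz domain. Section~\ref{con} gives an explicit optimal slit, and shows that (ii) fails if $f$ changes sign.

\begin{corollary}\label{generic}
Assume that $\omega$ is smooth, $\bar\omega\subset\mathcal D$, $U$ is connected, $f\geq0$, and $f\not\equiv0$ in $\omega$. Let $\mathcal Z\subset H_0^1(\mathcal D)$ be the open set of targets for which the minimum in $(P^s)$ is smaller than $J^s(\omega)$. For $z$ in a dense open subset of $\mathcal Z$, all minimizers of $(P^s)$ are nondegenerate, so that Theorem~\ref{structure} applies whenever $\Sigma\neq\emptyset$.
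\end{corollary}

For instance, suppose in addition that $\mathcal D$ is a disc, $N=1$ and $f=0$ in $U$. Let $z$ be the state of a smooth simply connected domain $\Omega_*$ with $\omega\Subset\Omega_*\Subset\mathcal D$. Then $\Omega_*$ is optimal. After a generic small perturbation of $z$, however, the region $\mathcal D\setminus\Omega_*$ is replaced in every minimizer by a nonempty system of analytic slits and a subset of $\partial\omega$.

Our last result strengthens the convergence obtained in \cite{TZZ}.

\begin{theorem}\label{large}
Let $T_n\to+\infty$, and let $\Omega_n$ be minimizers of $(P^{T_n})$ converging to $\Omega$ in the complementary Hausdorff topology. Let $\Sigma$ and $H$ be associated with the minimizer $\Omega$ of $(P^s)$, and set $\Sigma^*=\{x\in\Sigma\mid H(x)\neq0\}$. After extraction of a subsequence, there is a set $S$, finite on each component of $\Sigma^*$, with the following property. Every point of $\Sigma^*\setminus S$ is the center of a rectangle in which, for large $n$, the set $\Omega_n^c$ is the graph of a single $C^{1,1/2}$ function, and these graphs converge to $\Sigma$ in $C^1$.
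\end{theorem}

In the setting of Theorem~\ref{structure}(i), the convergence is thus $C^1$ outside a discrete subset of $U$.

\medskip
To our knowledge, no regularity result was available for $(P^s)$ or $(P^T)$. Optimality conditions for unpenalized Dirichlet problems without topological constraint go back to Buttazzo and Dal Maso \cite{BDM}. The usual regularity theory relies on a geometric term in the cost. With a volume term, one finds a one-sided free boundary of Alt--Caffarelli type \cite{AC}; see \cite{BMMTV} for functionals that involve an adjoint state. With a length term, connected Dirichlet sets that minimize the compliance are unions of smooth curves \cite{CLLS}.

The closest earlier work belongs to geometric function theory. Schiffer \cite{Sch} showed that extremal univalent functions omit analytic arcs, which are trajectories of a quadratic differential (see also \cite[Chapter 10]{Du}). The same structure is known for sets of minimal capacity \cite{St} and, more recently, for unions of continua minimizing a Dirichlet energy in a harmonic external field \cite{BT}. The boundary variation and the use of the area theorem in Step~2 of Section~\ref{pro} are Schiffer's. Once that variation has been computed for our cost, Theorem~\ref{structure}(i) is close to his fundamental lemma. The heat equation and the Poisson equation with a source are not conformally invariant, however, and for them $H$ is not holomorphic. We therefore conclude by a different argument, based on a growth estimate. It excludes cusps and the accumulation of slits, and it is uniform in $T$.

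Section~\ref{pre} collects classical facts and a priori estimates. Theorem~\ref{local} is proved in Section~\ref{pro}, Theorem~\ref{structure} and its corollary in Section~\ref{pro2}, and Theorem~\ref{large} in Section~\ref{pro3}. Section~\ref{con} contains examples and open questions.

\section{Preliminaries}\label{pre}

\subsection{Classical results}
Convergence in the complementary Hausdorff topology means Hausdorff convergence of the compact sets $\Omega_n^c$.

\begin{theorem}[\cite{Sv}]\label{sverak}
The class $\mathcal O_\omega^N$ is compact for this topology. If $\Omega_n\to\Omega$ in $\mathcal O_\omega^N$ and $f_n\to f$ in $H^{-1}(\mathcal D)$, then the solutions $p_n\in H_0^1(\Omega_n)$ of $-\Delta p_n=f_n$ converge in $H_0^1(\mathcal D)$ to the solution $p\in H_0^1(\Omega)$ of $-\Delta p=f$.
\end{theorem}

A \emph{continuum} is a compact connected set with more than one point. If $\Gamma$ is a continuum and $E$ is the unbounded component of $\mathbb C\setminus\Gamma$, there is a conformal map
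\begin{equation}\label{ext}
\Phi(\zeta)=a+\rho\Big(\zeta+\sum_{k\geq1}b_k\zeta^{-k}\Big)
\end{equation}
from $\{|\zeta|>1\}$ onto $E$, and (see \cite{Du,Po})
\begin{equation}\label{area}
0<\rho\leq\operatorname{diam}\Gamma,\qquad\mathbb C\setminus E\subset\bar B(a,2\rho),\qquad\sum_{k\geq1}k|b_k|^2\leq1 .
\end{equation}
We also need two facts of plane topology (see \cite{Ku,Ne}).
\begin{itemize}
\item[(T1)] If the intersection of two continua is disconnected, then their union separates the plane.
\item[(T2)] If a closed subset of the plane separates two points, then one of its components does.
\end{itemize}

\subsection{Estimates near the complement}
Let $\Omega\in\mathcal O_\omega^N$, $K=\Omega^c$ and $\delta(x)=\operatorname{dist}(x,K)$. We say that a disc $B$ of radius $R\leq1$ is \emph{adapted} to $\Omega$ if the concentric disc $4B$ is contained in $U$ and contains no component of $K$. When we study a single shape, we add to $\Omega$ the finitely many isolated points of $K\cap U$. Then $\Sigma=K\cap U$, and every point of $U$ is the center of an adapted disc.

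Let $B$ be adapted. Unless otherwise stated, the constants $c,C>0$ depend only on $\mathcal D,f,y_0,z$, on $R$, and on a lower bound for $T$. We denote by $\mathcal V_M$ the set of functions $v$ such that $\chi v\in H_0^1(\Omega)$ for all $\chi\in C_c^\infty(3B)$, and $|v|\leq M$, $|\Delta v|\leq M$ in $\Omega\cap3B$. All points of $K\cap3B$ are regular for the Dirichlet problem, so these functions are continuous in $3B$ and vanish on $K$.

\begin{lemma}\label{beurling}
Let $x\in\Omega$, let $B(x,r)\Subset3B$, and let $V$ be the component of $x$ in $B(x,r)\setminus K$. If $v\in C(\bar V)$ vanishes on $K$, then
\begin{equation}\label{beu}
|v(x)|\leq2\sqrt{\delta(x)/r}\,\Big(\sup_V|v|+r^2\sup_V|\Delta v|\Big).
\end{equation}
Moreover, for every $v\in\mathcal V_M$ and every disc $B(x,r)$,
\begin{equation}\label{morrey}
|v|\leq CM\delta^{1/2}\ \text{ in }\tfrac52B,\qquad\int_{B(x,r)\cap2B}|\nabla v|^2\leq CM^2r .
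\end{equation}
\end{lemma}

\begin{proof}
By Beurling's projection theorem \cite[Chapter III]{GM}, the part of $\partial V$ lying outside $B(x,s)$ has harmonic measure at most $2\sqrt{\delta(x)/s}$ at $x$, for all $s\leq r$. Integrating the subharmonic function $|v|+\frac14\sup_V|\Delta v|\,|\cdot-x|^2$ against this measure gives \eqref{beu}. The choice $r=R/4$ gives the first bound in \eqref{morrey}. For the second, we may assume that $x\in2B$ and $r\leq R/4$. It then follows from the first bound, by Caccioppoli's inequality if $\delta(x)\leq4r$, and by the interior gradient estimate otherwise.
\end{proof}

\subsection{Estimates on the state and the adjoint state}
For $g\in L^2(0,T;H^1(\omega))$, let $q_g$ solve \eqref{adjT} with $g$ in place of $y-z$. We fix $\lambda\in(0,\lambda_1(\mathcal D))$, and we use dots for time derivatives.

\begin{lemma}\label{adjoint}
For $\chi\in C_c^\infty(3B)$, the map $t\mapsto\chi q_g(t)$ is smooth from $[0,T]$ to $H_0^1(\Omega)$. For all $j\geq0$ and $t\in[0,T]$,
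$$
\partial_t^jq_g(t)\in\mathcal V_M\quad\text{with}\quad M=C_j\int_t^Te^{-\lambda(s-t)}\|g(s)\|_\omega\,ds .
$$
If $g_n\rightharpoonup g$ weakly, then $\partial_t^jq_{g_n}(t)\to\partial_t^jq_g(t)$ strongly in $H^1(2B)$ for every $t$.
\end{lemma}

\begin{proof}
The Dirichlet heat kernel of any planar open set satisfies $|\partial_t^jk_t(x,\xi)|\leq C_jt^{-1-j}e^{-c|x-\xi|^2/t}$, with constants independent of the set (see \cite{Da}). For $t\geq1$, the spectral theorem gives the bound $C_je^{-\lambda t}$. Hence, by Caccioppoli's inequality,
$$
\|\partial_t^jk_t(x,\cdot)\|_\omega\leq C_je^{-c/t-\lambda t}\qquad\forall x\in\Omega\cap3B,\ \forall t>0 .
$$
We may therefore differentiate $q_g(t,x)=\int_t^T(g(s),k_{s-t}(x,\cdot))_\omega\,ds$ in $t$, and no boundary term appears. Since $\Delta q_g=-\dot q_g$ in $\Omega\cap3B$, this gives the pointwise bounds. It also shows that $\partial_t^jq_{g_n}\to\partial_t^jq_g$ pointwise and boundedly. The assertions in $H^1$ follow from Caccioppoli's inequality, applied to differences of time mollifications of $q_g$, and to $q_{g_n}-q_g$.
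\end{proof}

Consider $(P^T)$. Let $p$ be the stationary state in the same domain $\Omega$, and let $W(t)\in H_0^1(\Omega)$ solve $-\Delta W(t)=y(t)-p=e^{t\Delta}(y_0-p)$. Then
\begin{equation}\label{W}
y=p-\dot W,\qquad\|W(t)\|_{H^1}\leq Ce^{-\lambda t},\qquad\|y(t)\|_{H^1}\leq C(1+t^{-1/2}).
\end{equation}
By the maximum principle and Lemma~\ref{adjoint}, we have $|y|\leq C$, and the functions $p$, $W(t)$, $q(t)$, $\dot q(t)$, $\ddot q(t)$ belong to $\mathcal V_C$. Integrating by parts in time, we find in $3B$
\begin{align}
H&=\frac1T\Big(\partial W(0)\,\partial q(0)+\int_0^T\big(\partial p\,\partial q+\partial W\,\partial\dot q\big)\,dt\Big),\label{Hform}\\
m:=\frac1T\int_0^Ty\dot q\,dt&=\frac1T\Big(W(0)\,\dot q(0)+\int_0^T\big(p\,\dot q+W\ddot q\big)\,dt\Big).\nonumber
\end{align}
We define
$$
G=-\frac14\Big(\partial m+\frac fT\int_0^T\partial q\,dt+\frac{y_0}T\,\partial q(0)\Big).
$$

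For $(P^s)$, we set $m=0$ and $G=-\frac14f\,\partial q$, and we define $q_g$ through \eqref{adjs}. Then $|q_g|$ is subharmonic in $U$, so that $q_g\in\mathcal V_{C\|g\|_\omega}$. The last assertion of Lemma~\ref{adjoint} remains true, by Rellich's theorem and Caccioppoli's inequality.

For both problems, \eqref{morrey} yields
\begin{equation}\label{Gest}
\int_{2B}|H|\leq C,\qquad|m|\leq C\delta^{1/2}\ \text{ in }2B,\qquad\int_{B(x,r)\cap2B}|G|\leq Cr^{3/2}.
\end{equation}

\section{Proof of Theorem~\ref{local}}\label{pro}

The proof has four steps, and we write it for $(P^T)$. For $(P^s)$, one takes $T=1$ and time-independent functions, and deletes the terms containing $y_0$ or a time derivative. Let $B=B(x_0,R)$ be adapted, and let $\Omega_0$ be the component of $\Omega$ containing $\omega$. The cost depends only on $\Omega_0$, and the functions $q_g$ vanish outside $\Omega_0$.

\medskip
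\noindent\textbf{Step 1.} We show that
\begin{equation}\label{dbar}
\bar\partial H=G\ \text{ in the sense of distributions in }U,\qquad\|H\|_{C^{0,1/2}(B)}\leq C .
\end{equation}

We start from an identity that will also be used in Step~2. Let $\Psi_n$ be orientation-preserving diffeomorphisms of $\Omega_0$ onto its images, which map $\Omega_0\cap B$ into $B$ and equal the identity outside $B$. Set $j_n=\det D\Psi_n$ and $A_n=j_n(D\Psi_n)^{-1}(D\Psi_n)^{-\top}$. Assume that $\Psi_n\to\mathrm{id}$ in $C^1_{\rm loc}(\Omega_0)$ and that $A_n\to I$ uniformly. Composition with $\Psi_n$ is then an isomorphism from $H_0^1(\Psi_n(\Omega_0))$ to $H_0^1(\Omega_0)$. Let $y_n$ be the state in $\Psi_n(\Omega_0)$, and set
$$
\hat y_n=y_n\circ\Psi_n,\qquad g_n=\tfrac12(y+y_n)-z,\qquad q_n=q_{g_n},\qquad\check q_n=q_n\circ\Psi_n^{-1}.
$$
We test the equation of $q_n$ with $\hat y_n-y$, that of $y$ with $q_n$, and that of $y_n$ with $\check q_n$. The last choice is allowed by Lemma~\ref{adjoint}, since $\check q_n=q_n$ outside $B$. After a change of variables, we obtain
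\begin{multline}\label{id}
\frac T2\big(J^T(\Psi_n(\Omega_0))-J^T(\Omega)\big)=\int_0^T(g_n,y_n-y)_\omega\,dt=\int_By_0\,(\check q_n-q_n)(0)\\
+\int_0^T\!\!\int_B\Big((I-A_n)\nabla\hat y_n\cdot\nabla q_n+(j_n-1)\hat y_n\dot q_n+f(\check q_n-q_n)\Big).
\end{multline}
The functions $\hat y_n$ are bounded in $L^\infty$ and in $L^2(0,T;H_0^1(\Omega_0))$, and any weak limit solves \eqref{heat} in $\Omega_0$. Thus $\hat y_n\rightharpoonup y$ in $\Omega_0$. By Lemma~\ref{adjoint}, $q_n(t)$ and $\dot q_n(t)$ stay in a fixed class $\mathcal V_M$, and they converge in $H^1(2B)$ to $q(t)$ and $\dot q(t)$.

Now take $\Psi_n=\mathrm{id}+\varepsilon_nX$, where $X\in C_c^\infty(B;\mathbb C)$ and $\varepsilon_n\downarrow0$. The sets $\Psi_n(\Omega)$ are admissible. For real functions $v$ and $w$,
$$
\big(DX+DX^\top-(\operatorname{div}X)I\big)\nabla v\cdot\nabla w=8\Re\big(\bar\partial X\,\partial v\,\partial w\big),\qquad X\cdot\nabla v=2\Re(X\partial v).
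$$
Hence the right-hand side of \eqref{id}, divided by $T\varepsilon_n$, tends to
\begin{equation}\label{first}
\int_B\Big(8\Re\big(H\,\bar\partial X+GX\big)+\operatorname{div}(mX)\Big).
\end{equation}
This limit is nonnegative for every $X$, and so $\bar\partial H=G$ in $B$. Since adapted discs cover $U$, the equation holds in $U$. By \eqref{Gest}, the Cauchy transform of $G\,\mathbf 1_{2B}$ is bounded in $C^{0,1/2}$. It differs from $H$ in $2B$ by a holomorphic function that is bounded in $L^1$. This proves \eqref{dbar}.

\medskip
\noindent\textbf{Step 2.} Let $x_0\in\Sigma$ with $H(x_0)\neq0$. After a rotation, we may assume that $H(x_0)>0$. The \emph{width} and the \emph{height} of a continuum are the lengths of its projections on the real and the imaginary axes. We prove that, for every $\eta>0$, there is $r>0$ such that
\begin{equation}\label{flat}
\operatorname{height}(\Gamma)\leq\eta\operatorname{width}(\Gamma)\qquad\text{for every continuum }\Gamma\subset K\cap B(x_0,r).
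\end{equation}

Let $\Gamma_n\subset K$ be continua shrinking to $x_0$, and let $E_n,\Phi_n,a_n,\rho_n,b_{k,n}$ be as in \eqref{ext}. Passing to a subsequence, we assume that $b_{1,n}\to b$. Fix $\beta$ with $|\beta|=1$. Following \cite{Sch}, define $F_n$ by
$$
F_n(\Phi_n(\zeta))=a_n+\rho_n(\zeta+\beta/\zeta).
$$
This is a conformal map from $E_n$ onto the complement of a segment $I_n$. By \eqref{area} and the maximum principle, $|F_n(x)-x|\leq4\rho_n$ in $E_n$. By Cauchy's estimates,
$$
F_n(x)=x+\frac{\rho_n^2(\beta-b_{1,n})}{x-a_n}+O\Big(\frac{\rho_n^3}{|x-a_n|^2}\Big)\qquad\text{for }|x-a_n|\geq4\rho_n,
$$
and this expansion can be differentiated.

Let $\chi\in C_c^\infty(B)$ equal $1$ near $x_0$, and set $\Psi_n(x)=x+\chi(x)(F_n(x)-x)$. For large $n$, this is a diffeomorphism from $E_n\supset\Omega_0$ onto $\mathbb C\setminus I_n$, and it satisfies the assumptions of Step~1. The complement of $\Psi_n(\Omega\cap E_n)$ in $\bar{\mathcal D}$ is $\Psi_n(K\cap E_n)\cup I_n$. If $K'$ is the component of $K$ containing $\Gamma_n$, then $\Psi_n(K'\cap E_n)\cup I_n$ is connected. Every other component of $K$ is contained in $E_n$ or disjoint from it. Therefore $\Psi_n(\Omega\cap E_n)$ is admissible, and \eqref{id} is nonnegative.

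Let $r$ be small. We claim that, for large $n$, the disc $B(x_0,r)$ contributes $O(\rho_n^2r^{1/2})$ to the right-hand side of \eqref{id}. In this disc $A_n=I$, because $\Psi_n$ is conformal. Let $\Lambda$ be a large absolute constant. On $B(a_n,\Lambda\rho_n)$, the functions $q_n$, $\dot q_n$, $\check q_n$ are $O(\rho_n^{1/2})$ by \eqref{morrey}, and the integral of $1+j_n$ is $O(\rho_n^2)$. This part contributes $O(\rho_n^{5/2})$. Next, consider an annulus $\mathcal A=\{s\leq|x-a_n|\leq2s\}$ with $\Lambda\rho_n\leq s\leq2r$. There we have $j_n-1=O(\rho_n^2/s^2)$ and $\dot q_n=O(s^{1/2})$. Moreover, $\Psi_n^{-1}-\mathrm{id}$ is $O(\rho_n^2/s)$ and is $\frac12$-Lipschitz, so that by \eqref{morrey}
$$
\int_{\mathcal A}|\check q_n-q_n|(t)\leq\frac{C\rho_n^2}s\int_{B(a_n,3s)}|\nabla q_n(t)|=O(\rho_n^2s^{1/2}).
$$
Thus $\mathcal A$ contributes $O(\rho_n^2s^{1/2})$, and the claim follows by summing over dyadic values of $s$.

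Away from $x_0$, the maps $(\Psi_n-\mathrm{id})/\rho_n^2$ converge in $C^1$ to $X=(\beta-b)\chi/(x-x_0)$. The contribution of $B\setminus B(x_0,r)$ to \eqref{id}, divided by $T\rho_n^2$, therefore tends to the integral \eqref{first} taken over $B\setminus B(x_0,r)$. By \eqref{Gest}, the divergence term gives $O(r^{1/2})$, and $GX$ is integrable. We let $r\to0$ and use \eqref{dbar} and the Cauchy--Pompeiu formula to get
$$
0\leq\Re\Big((\beta-b)\int_B\frac{\bar\partial(\chi H)}{x-x_0}\Big)=-\pi H(x_0)\Re(\beta-b).
$$
Taking $\beta=1$, we find $\Re b\geq1$. By \eqref{area}, this forces $b=1$ and $\sum_{k\geq2}k|b_{k,n}|^2\to0$. Hence $(\Phi_n-a_n)/\rho_n\to\zeta+1/\zeta$ locally uniformly in $\{|\zeta|>1\}$. The sets $(\Gamma_n-a_n)/\rho_n$ have diameter at least $1$, and they eventually lie in any neighborhood of $[-2,2]$. This proves \eqref{flat}.

\medskip
\noindent\textbf{Step 3.} Property \eqref{flat} still allows cusps and infinitely many parallel arcs. We now prove the growth estimate that excludes them. Assume that $x_0\in K$ and that $|H|\geq h>0$ in $B$. In this step the constants may also depend on $h$. Note that $K\cap B$ has zero area, since $H=0$ almost everywhere on $K$.

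Let $u$ be the bounded solution of $-\Delta u=1$ in $2B\setminus K$ which equals $0$ on $K\cap2B$ and $1$ on $\partial(2B)$. By \eqref{beu}, $u\leq C\delta^{1/2}$ in $B$. By the maximum principle, $|v|\leq Mu$ for all $v\in\mathcal V_M$. For $x\in B\setminus K$, the function $u+\frac14|\cdot-x|^2$ is positive and harmonic in $B(x,\delta(x))$. Hence $u(x)\geq\delta(x)^2/4$, and $u\leq3u(x)$ in $B(x,\delta(x)/2)$. The interior gradient estimate gives $|\nabla v|\leq CMu/\delta$ in $B\setminus K$. By \eqref{Hform}, we infer that $h\leq|H|\leq Cu^2/\delta^2$. Thus
\begin{equation}\label{nondeg}
c\,\delta\leq u\leq C\delta^{1/2}\qquad\text{in }B\setminus K .
\end{equation}

Set $L=256$. Choose $r_0<R/(L+1)$ such that $L^2r_0$ is at most the constant $c$ in \eqref{nondeg}, and let $B_0=B(x_0,r_0)$. For $\xi\in B_0\setminus K$, let $V(\xi)$ be the component of $\xi$ in $B(\xi,L\delta(\xi))\setminus K$. By \eqref{beu} and \eqref{nondeg},
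$$
8u(\xi)\leq\sup_{V(\xi)}u+L^2\delta(\xi)^2\leq\sup_{V(\xi)}u+u(\xi).
$$
Starting from any $\xi_0\in B_0\setminus K$, we can therefore build a \emph{chain} $\xi_0,\xi_1,\dots$ in $B\setminus K$, continued as long as $\xi_k\in B_0$, such that
\begin{equation}\label{chain}
\xi_{k+1}\in V(\xi_k),\qquad u(\xi_{k+1})\geq4u(\xi_k),\qquad|\xi_k-\xi_0|\leq Cu(\xi_k).
\end{equation}
The last inequality follows by summing $|\xi_{i+1}-\xi_i|\leq L\delta(\xi_i)\leq Cu(\xi_i)$. Since $u$ is bounded, every chain leaves $B_0$.

We record a first consequence. If $K\cap B_0$ contains the graphs of two continuous functions $\varphi_1<\varphi_2$ over an interval of length $\ell$, then
\begin{equation}\label{sep}
\varepsilon:=\max(\varphi_2-\varphi_1)\geq c\,\ell^2 .
\end{equation}
Indeed, we may assume that $L\varepsilon<\ell/12$. In the region $P\subset B_0$ between the graphs, we have $\delta\leq\varepsilon$. Start a chain at a point of $P\setminus K$ above the middle third of the interval. As long as $|\xi_k-\xi_0|<\ell/6$, the set $V(\xi_k)$ does not meet $\partial P$. Hence some $\xi_k\in P$ satisfies $\ell/6\leq|\xi_k-\xi_0|\leq Cu(\xi_k)\leq C\varepsilon^{1/2}$, which is \eqref{sep}.

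\medskip
\noindent\textbf{Step 4.} Let $x_0$ be as in Step~2, and reduce $B$ so that Step~3 applies. Let $Q\subset B_0$ be a closed square centered at $x_0$, with sides parallel to the axes, in which \eqref{flat} holds with $\eta=1/L$. We first show that a continuum $\Gamma\subset K\cap Q$ meets each vertical line at most once.

Suppose that $\Gamma$ has two points on the line $\{\Re x=s_0\}$. By \eqref{flat}, it does not contain the segment joining them. So there is a segment $\sigma$ on this line which meets $\Gamma$ exactly at its two ends. By (T1), the complement of $\Gamma\cup\sigma$ has a bounded component $P$, and $P\subset Q$. By symmetry, we may assume that $s=\sup_P\Re x>s_0$. Set $\ell=s-s_0$ and $d(x)=s-\Re x$. We claim that
\begin{equation}\label{pocket}
L\delta(\xi)\leq d(\xi)\qquad\text{for all $\xi\in P$ with }\Re\xi>s_0 .
\end{equation}
Let $s_0<t<\Re\xi$. In the half-plane $\Pi=\{\Re x>t\}$, which is homeomorphic to $\mathbb C$, the closed set $\Gamma\cap\Pi$ separates $\xi$ from the connected set $\Pi\setminus Q$. By (T2), one of its components does so as well. This component meets both vertical half-lines issued from $\xi$, and its closure has width at most $s-t$. Then \eqref{flat} gives $\delta(\xi)\leq\eta(s-t)$, and \eqref{pocket} follows as $t\to\Re\xi$.

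Start a chain at $\xi_0\in P\setminus K$ with $\varepsilon=d(\xi_0)<\ell/8$. By \eqref{pocket}, as long as $d(\xi_k)<\ell/2$, we have $\xi_{k+1}\in P$ and $d(\xi_{k+1})\leq2d(\xi_k)$. Since the chain leaves $B_0$, there is a first index $k_2$ with $d(\xi_{k_2})\geq\ell/2$. Let $k_1\leq k_2$ be the first index with $d(\xi_{k_1})\geq2\varepsilon$. Then $d(\xi_{k_1})\leq4\varepsilon$, so that $2^{k_2-k_1}\geq\ell/(8\varepsilon)$. Also $|\xi_{k_1}-\xi_0|\geq\varepsilon$. By \eqref{chain},
$$
u(\xi_{k_2})\geq4^{k_2-k_1}u(\xi_{k_1})\geq\Big(\frac\ell{8\varepsilon}\Big)^2c\,\varepsilon .
$$
Since $u$ is bounded and $\varepsilon$ can be taken arbitrarily small, this is a contradiction.

Every continuum in $K\cap Q$ is thus a graph, and it is $\eta$-Lipschitz by \eqref{flat}. Since $B$ is adapted, every component of $K\cap Q$ reaches $\partial Q$. If it meets $\frac12Q$, it is therefore defined over the whole first quarter, or the whole last quarter, of the base of $Q$. By \eqref{sep} and the Arzel\`a--Ascoli theorem, there are only finitely many such components. Hence $K$ coincides near $x_0$ with a single Lipschitz graph, which may end at $x_0$.

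Finally, Step~2 applies at each point $x$ of this graph near $x_0$, with arbitrarily small $\eta$. So the graph is differentiable at $x$, and its unit tangent satisfies $\tau^2=\overline{H(x)}/|H(x)|$. By \eqref{dbar}, it is of class $C^{1,1/2}$. \qed

\section{Proofs of Theorem~\ref{structure} and Corollary~\ref{generic}}\label{pro2}

Let $V$ be a component of $\Omega\cap U$ in which $pq\not\equiv0$. Since $U$ is connected and $\Sigma\neq\emptyset$, the set $\partial V\cap\Sigma$ is not empty. Both $p$ and $q$ tend to $0$ there, so neither is constant in $V$.

\begin{proof}[\textbf{Proof of Theorem~\ref{structure}(i)}]
Here $G=0$, and $H$ is holomorphic in $U$ by \eqref{dbar}. In $V$ it is the product of two holomorphic functions that do not vanish identically. Its zeros are thus isolated. Near any other point of $\Sigma$, Theorem~\ref{local} shows that $\Sigma$ is an arc on which $\Im\int\sqrt H\,dx$ is constant. Such an arc is analytic.

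Let $x_0\in\Sigma$ be a zero of order $k$. There is a conformal coordinate $\xi$, centered at $x_0$, in which $H\,dx^2=\xi^kd\xi^2$ (see \cite[\S6]{Str}). Let $Q=\{|\xi|\leq r\}$ be contained in an adapted disc, so that every component of $\Sigma\cap Q$ reaches $\partial Q$. The function $\theta=|\Im\xi^{(k+2)/2}|$ is continuous in $Q$ and locally constant on $\Sigma\cap Q\setminus\{x_0\}$. It takes countably many values on $\Sigma\cap Q$, and hence is constant on each component of this set. By compactness, it takes finitely many values on $\Sigma\cap\partial Q$, and therefore on $\Sigma\cap Q$.

It follows that, near $x_0$, the set $\Sigma$ lies in $\{\theta=0\}$, which is a union of $k+2$ equally spaced rays. At most $k+2$ components of $\Sigma\cap Q$ lie in these rays, since each reaches $\partial Q$. Thus $\Sigma$ coincides near $x_0$ with one component, which is a union of initial segments of some of the rays.

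If $\Sigma$ contained a Jordan curve, then $q$ would vanish on the side of the curve that does not contain $\omega$. Then $H$ would vanish on a nonempty open subset of $U$, which is impossible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{structure}(ii)}]
By the strong maximum principle, $p>0$ in $V$. Let $B$ be adapted, and let $Z=\{x\in\Sigma\cap\bar B\mid H(x)=0\}$. By the maximum principle, it suffices to show that $Z$ has zero harmonic measure in each component $V'$ of $V\cap3B$. Since $B$ is adapted, $V'$ is simply connected. Let $\Phi$ map the unit disc $\mathbb D$ conformally onto $V'$. We must show that the set $Y$ of points of $\partial\mathbb D$ at which $\Phi$ has a nontangential limit in $Z$ has zero length. We use Privalov's theorem (see \cite{Po}): a holomorphic function in $\mathbb D$ with nontangential limit $0$ on a set of positive length vanishes identically.

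Let $v\in\{p,q\}$, and let $\chi\in C_c^\infty(3B)$ equal $1$ on $2B$. We have $\chi v\in H_0^1(V')$ and $\Delta(\chi v)\in L^2(V')$. Hence $\tilde v=(\chi v)\circ\Phi$ is the Green potential of a finite signed measure $\mu$ on $\mathbb D$, and
$$
\partial\tilde v(\zeta)=\frac1{4\pi}\int_{\mathbb D}\frac{1-|\xi|^2}{(1-\bar\xi\zeta)(\xi-\zeta)}\,d\mu(\xi).
$$
By Fubini's theorem, for almost every $\zeta_0\in\partial\mathbb D$, the function $\kappa(\xi)=(1-|\xi|^2)/|\xi-\zeta_0|^2$ is $|\mu|$-integrable. For such $\zeta_0$, let $l_v$ be the value of the right-hand side above at $\zeta=\zeta_0$. Set $D_\zeta=B(\zeta,(1-|\zeta|)/4)$. Then
\begin{equation}\label{mean}
\frac1{|D_\zeta|}\int_{D_\zeta}|\partial\tilde v-l_v|\longrightarrow0\qquad\text{as $\zeta\to\zeta_0$ nontangentially.}
\end{equation}
Indeed, for $\xi\notin2D_\zeta$ the kernel is bounded on $D_\zeta$ by $C\kappa(\xi)$, and dominated convergence applies. The remaining part of $\mu$ contributes to the mean at most $C|\mu|(2D_\zeta)/(1-|\zeta|)\leq C\int_{2D_\zeta}\kappa\,d|\mu|$, which tends to $0$.

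Let $\zeta_0\in Y$ satisfy \eqref{mean} for both $p$ and $q$. In every Stolz angle, $\tilde v=v\circ\Phi$ near $\zeta_0$. The holomorphic function $\partial(q\circ\Phi)\not\equiv0$ thus has the nontangential limit $l_q$. By Privalov's theorem, $l_q\neq0$ for almost every $\zeta_0\in Y$.

We also have $l_p\neq0$. Otherwise, let $M_i$ be the mean of $p\circ\Phi$ on $D_{\zeta_i}$, where $\zeta_i=(1-(7/8)^i)\zeta_0$. Then $M_i\to0$, and \eqref{mean} and Poincar\'e's inequality give $M_{i+1}-M_i=o((7/8)^i)$. So $M_i=o(1-|\zeta_i|)$. This is impossible, because the positive superharmonic function $p\circ\Phi$ is bounded below by a positive multiple of $1-|\zeta|$.

Now $(H\circ\Phi)\,\Phi'^2=\partial(p\circ\Phi)\,\partial(q\circ\Phi)$. For almost every $\zeta_0\in Y$, the mean of $|H\circ\Phi|\,|\Phi'|^2$ on $D_\zeta$ therefore tends to $|l_pl_q|>0$, whereas $\sup_{D_\zeta}|H\circ\Phi|\to0$ by the continuity of $H$. By Koebe's distortion theorem, $1/\Phi'$ tends to $0$ nontangentially at $\zeta_0$. Privalov's theorem shows that $Y$ has zero length.

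Every point of $\partial V\cap\Sigma$ is regular for the Dirichlet problem in $V$, and so belongs to the support of the harmonic measure. Hence the points where $H\neq0$ are dense in $\partial V\cap\Sigma$. They are slit points by Theorem~\ref{local}, and the set of slit points is open by definition.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{generic}}]
We have $p>0$ in the component $\Omega_0$ containing $\omega$, and $q=0$ outside $\Omega_0$. So a minimizer is degenerate if and only if $q=0$ in $U$.

Suppose that $z_n\to z$ and that $\Omega_n$ is a degenerate minimizer for $z_n$. By Theorem~\ref{sverak}, a subsequence converges to a minimizer for $z$, and the states and the adjoint states converge in $H_0^1(\mathcal D)$. The limit is degenerate. This proves openness.

Let $z\in\mathcal Z$ have a degenerate minimizer. Since $\Omega_0\neq\omega$, there is a disc $B'\Subset\Omega_0$ centered on $\partial\omega$. By \eqref{adjs}, the function $w=q-p+z$ satisfies
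$$
\int_\omega\nabla w\cdot\nabla v=\int_\omega(p-z)v\qquad\forall v\in C_c^\infty(B').
$$
By regularity for the Neumann problem, $w\in H^2(\omega\cap\frac12B')$, and so $w$ is bounded there. Since $p$ is bounded and $q$ has zero trace on $\partial\omega$, the trace of $z$ is bounded on an arc of $\partial\omega$. But the functions whose trace is bounded by a given integer on a given arc form a closed nowhere dense subset of $H_0^1(\mathcal D)$. Density follows from Baire's theorem.
\end{proof}

\section{Proof of Theorem~\ref{large}}\label{pro3}

The objects associated with $\Omega_n$ and $(P^{T_n})$ carry the index $n$.

\medskip
\noindent\textbf{Step 1.} We prove that $H_n\to H$. By Theorem~\ref{sverak}, $p_n\to p$ in $H_0^1(\mathcal D)$. Let $\bar y_n$ and $\bar q_n$ be the time averages of $y_n$ and $q_n$. By \eqref{W}, $\bar y_n\to p$ in $H_0^1(\mathcal D)$. Averaging \eqref{adjT}, we get
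$$
\int\nabla\bar q_n\cdot\nabla v=(\bar y_n-z,v)_\omega-\frac1{T_n}\int q_n(0)\,v\qquad\forall v\in H_0^1(\Omega_n),
$$
and the energy estimate gives $\|q_n(0)\|_{L^2}^2\leq CT_n$. By Theorem~\ref{sverak} again, $\bar q_n\to q$ in $H_0^1(\mathcal D)$.

The pointwise bounds of Lemma~\ref{adjoint} use only the distance to $\omega$. By Caccioppoli's inequality, $q_n(t)$ and $\dot q_n(t)$ are thus bounded in $H^1_{\rm loc}(U)$, uniformly in $n$ and $t$. Then \eqref{W} and \eqref{Hform} show that $H_n=\partial p_n\,\partial\bar q_n+O(1/T_n)$ in $L^1_{\rm loc}(U)$. Hence $H_n\to H$ in $L^1_{\rm loc}(U)$.

We extract a subsequence along which the number of components of $K_n$ is constant and each component has a Hausdorff limit. Let $S_0$ be the finite set formed by those limits that are single points. If $x_0\in\Sigma^*\setminus S_0$, there is $R>0$ such that all discs of radius $R$ centered near $x_0$ are adapted to $\Omega_n$ for large $n$. By \eqref{dbar}, $H_n\to H$ uniformly near $x_0$. Consequently, in a fixed neighborhood of $x_0$ and for large $n$, all points of $K_n$ are slit points, and \eqref{sep} holds with $c$ and $r_0$ independent of $n$.

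\medskip
\noindent\textbf{Step 2.} We count the tips. Let $\mathcal T_n$ be the union of $\partial\mathcal D$ and of the closure of the set of tips of $\Sigma_n$. After a further extraction, $\mathcal T_n$ has a Hausdorff limit $\mathcal T$. Let $S$ be the union of $S_0$, of $\mathcal T$, and of the set of tips of $\Sigma$.

Let $\gamma\subset\Sigma^*\setminus S_0$ be a compact arc containing no tip of $\Sigma$. In suitable $C^1$ coordinates near $\gamma$, there is a rectangle $\mathcal R=I\times[-1,1]$ such that $K\cap\mathcal R=I\times\{0\}=\gamma$. By Step~1 and Theorem~\ref{local}, for large $n$, the set $K_n\cap\mathcal R$ is a finite union of disjoint graphs over closed subintervals of $I$. Their heights and slopes tend to $0$ uniformly.

The largest overlap between two of these intervals tends to $0$. Otherwise, near some point of $\gamma$, we would find pairs of Cartesian graphs over a fixed interval whose distance tends to $0$, in contradiction with \eqref{sep}. In particular, among the intervals containing a given end of $I$, all but one have length $o(1)$. There are at most $N$ intervals containing no end of $I$, since each of them carries a whole component of $K_n$. Hence $\mathcal T$ has at most $2N+2$ points in the interior of $\gamma$. This bound does not depend on $\gamma$, and each component of $\Sigma^*$ is a curve with at most two tips. Therefore $S$ is finite on each component of $\Sigma^*$.

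Finally, let $x_0\in\Sigma^*\setminus S$, and take for $\gamma$ a small arc around $x_0$ that does not meet $\mathcal T$. For large $n$, all the graphs are then defined over the whole of $I$. There is at least one of them by Hausdorff convergence, and at most one by the bound on overlaps. It converges to $\gamma$ in $C^1$. \qed

\section{Conclusions and further comments}\label{con}

We have shown that minimality in \v{S}ver\'ak's class forces regularity by itself, and that the regular free boundaries are two-sided. We end with two examples and with the questions that our results leave open.

\medskip
\noindent\textbf{An explicit optimal slit.}
Let $\mathcal D=\mathbb D$, $\omega=B(0,r)$ and $N=1$. Let $f\geq0$ be radial and supported in $\bar\omega$, with $\int f=2\pi$. We show that, for $r<s<1$, the slit disc $\Omega_*=\mathbb D\setminus(-1,-s]$ is a nondegenerate minimizer for a suitable target.

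For an admissible $\Omega$, let $\Phi(\zeta)=a_1\zeta+a_2\zeta^2+\cdots$ map $\mathbb D$ conformally onto $\Omega_0$, with $a_1\in[r,1]$. By the mean value property, $v=p_\Omega-p_{\mathbb D}$ equals $\log|x/\Phi^{-1}(x)|$ in $\omega$. Thus $v(0)=\log a_1$ and $\partial_1v(0)=\Re a_2/a_1^2$. Pick's inequality $|a_2|\leq2a_1(1-a_1)$ (see \cite{Pi}) gives
$$
\partial_1v(0)\leq2\big(e^{-v(0)}-1\big),
$$
with equality for the function $v_*$ associated with $\Omega_*$. So the harmonic function $w=v-v_*$ satisfies
$$
l(w):=\partial_1w(0)+2e^{-v_*(0)}w(0)\leq Cw(0)^2\leq C\|w\|_\omega^2 .
$$
On harmonic functions, $l=(g,\cdot)_\omega$ for some affine function $g$. Take $z=p_{\Omega_*}+\varepsilon g$ in $\omega$. Then $J^s(\Omega)-J^s(\Omega_*)=\|w\|_\omega^2-2\varepsilon l(w)\geq0$ if $\varepsilon>0$ is small. Since $l(1)\neq0$, testing \eqref{adjs} with a function equal to $1$ near $\bar\omega$ shows that $q\not\equiv0$ in $U$.

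\medskip
\noindent\textbf{Sources that change sign.}
The sign assumption in Theorem~\ref{structure}(ii) cannot be removed. The reason is the link with the obstacle problem, for which we refer to \cite{BV}. Let $\mathcal D=B(0,2)$, $\omega=B(0,1)$ and $\Omega_*=B(0,\sqrt2)$, with $f=1$ in $\omega$ and $f=-1$ elsewhere. The state $p_*$ of $\Omega_*$ is positive, and its gradient vanishes on $\partial\Omega_*$. Hence $-\Delta p_*\geq f$ in $\mathcal D$, and $p_\Omega\leq p_*$ for every $\Omega$. If $z=p_*+1$ in $\omega$, then
$$
J^s(\Omega)=\|p_\Omega-p_*\|_\omega^2+2\int_\omega(p_*-p_\Omega)+|\omega| .
$$
So the disc $\Omega_*$ is optimal for every $N$. It is nondegenerate, since $q<0$ in $\Omega_*$, and it has no slit point.

\medskip
\noindent\textbf{Singular points.}
When $f\geq0$ does not vanish in $U$, we have not proved that the zeros of $H$ on $\Sigma$ are isolated, nor that $\Sigma$ has empty interior. This would require a unique continuation property for the equation $\bar\partial H=-\frac14f\,\partial q$. Our results also say nothing about the behavior of the slits as they approach $\partial\omega$ or $\partial\mathcal D$.

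\medskip
\noindent\textbf{Finite time horizon.}
For $(P^T)$, cancellations in the time integral could make $H$ vanish on a large part of $\Sigma$. Theorem~\ref{large} excludes this only for large $T$ and near the stationary slits. We do not know whether Theorem~\ref{structure} has an analogue for fixed $T$.

\end{document}
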